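\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bN}{\bm{\nabla}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\est}{\hat{\bT}_{Sub}}

\title{A Short Proof of the Local Uncertainty Sampling Theorem\\
for Multi-Class Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a dataset is too large to be fitted in full, one can fit a subsample and
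accept a larger variance. For multi-class logistic regression, Han, Tan, Yang
and Zhang proved that their local uncertainty sampling rule is at least as good
as uniform sampling in both asymptotic variance and expected sample size. Their
proof checks a matrix inequality in six sub-cases and bounds the sample size in
two more. In this paper, we derive both conclusions from one scalar identity.
The reason is that the Fisher information is a sum over pairs of classes, and
subsampling only rescales each term of the sum. The proof covers every number
of classes and every sampling rate. We also prove the underlying limit theorem,
so the paper is self-contained.
\end{abstract}

\section{Introduction}

Modern classification datasets often contain more observations than one can
afford to process. Subsampling lowers the cost by keeping each observation with
some acceptance probability and fitting the model to those that are kept. The
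benchmark is uniform sampling, which keeps a fraction $1/\gamma$ of the data
and multiplies the asymptotic variance of the maximum likelihood estimator
(MLE) by $\gamma$. A good sampling rule should reach the same variance with
fewer observations.

Such rules make use of the labels. Case-control sampling accepts each class at
its own rate, and in a logistic model the resulting bias is removed by shifting
the intercept \cite{anderson}. For two classes, the local case-control method of
Fithian and Hastie \cite{fh} favors labels that are surprising given the
features. With a correct model and a consistent, independent pilot estimate, it
has twice the asymptotic variance of the full-sample MLE. Han, Tan, Yang and
Zhang \cite{han} introduced \emph{local uncertainty sampling} (LUS) for any
number $K$ of classes and any $\gamma\ge1$. Their main theorem
\cite[Theorem~4.2]{han} says that LUS keeps at most a fraction $1/\gamma$ of the
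data in expectation, and multiplies the asymptotic variance by at most $\gamma$
in every direction. Other work has optimized the sampling probabilities of
inverse probability weighted estimators \cite{wzm,shen}. Wang and Kim \cite{wk}
studied the conditional likelihood of a subsample in general parametric models,
and showed that it is at least as efficient as weighting.

The only proof of the LUS theorem that we know is the one in
\cite{han}.\footnote{Theorem numbers and comparisons refer to the arXiv version
of \cite{han}.} It separates two ranges of $\gamma$. In each range, it asks
whether the majority class is the reference class, is another class, or does
not exist. The resulting quadratic forms are expanded one at a time and, where
they do not vanish, bounded by the Cauchy--Schwarz inequality. Two further
calculations bound the sample size.

In this paper, we replace these calculations by the following two steps. Fix a
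feature vector, let $a_k$ be the acceptance probability of class $k$, and let
$\bar a$ be its mean over the label.
\begin{itemize}
\item[(1)] The information is a sum of nonnegative terms, one for each pair of
classes $\{i,j\}$. Subsampling multiplies that term by $a_ia_j/\bar a$.
\item[(2)] LUS uses two acceptance probabilities $u\le v$, with $a_ia_j\ge uv$
for $i\ne j$, and they satisfy $\bar a=\gamma uv$.
\end{itemize}
Every multiplier is therefore at least $1/\gamma$, which is the variance bound.
The same identity $\bar a=\gamma uv$ gives the sample size bound.

The tools are classical. Step (1) is Lagrange's identity. It expresses the
information as a graph Laplacian, a viewpoint used for ranking models in
\cite{hajek}, among others. Our way of writing $u$ and $v$ is a rearrangement of
the formula in \cite[Algorithm~1]{han}, where the two ranges of $\gamma$ are
merged for implementation. The limit theorem is proved by the arguments of Wald
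\cite{wald} and Cram\'er \cite{cramer}, together with Bartlett's identities
\cite{bartlett}.

Theorems~\ref{thm:clt} and~\ref{thm:lus} below are due to \cite{han}. This
paper contributes the following:
\begin{itemize}
\item a proof of the full LUS theorem in a few lines, which treats all $\gamma$
together and gives the reference class no special role
(Lemma~\ref{lem:pairs} and Appendix~\ref{app:lus});
\item as a by-product, the fact that LUS is a cheapest rule among those that
keep a fraction $1/\gamma$ of the information at every feature vector
(Proposition~\ref{prop:min}).
\end{itemize}

\section{Preliminaries of Multi-Class Logistic Regression}

Let $K\ge2$, and let $(\x_i,y_i)$, $i=1,\ldots,n$, be independent copies of
$(\x,y)\in\R^d\times\{1,\ldots,K\}$. The parameter
$\bT=(\bt_1^\top,\ldots,\bt_{K-1}^\top)^\top$ ranges over a subset $\cT$ of a
Euclidean space. For a known function $f$, put $f_k(\x,\bT)=f(\x,\bt_k)$ for
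$k<K$, and put $f_K=0$ for the reference class $K$. The model is assumed to be
correct: for some $\bT^0\in\cT$,
\[
p_k=p_k(\x):=\mathbb{P}(y=k\mid\x)
=\frac{e^{f_k(\x,\bT^0)}}{\sum_{j=1}^K e^{f_j(\x,\bT^0)}},
\qquad k=1,\ldots,K.
\]
In particular, $0<p_k<1$. We work under the regularity conditions of \cite{han}:
\begin{itemize}
\item[(A1)] $\cT$ is compact, and for each $\bT\ne\bT^0$ in $\cT$ there is
positive probability that $f_k(\x,\bT)\ne f_k(\x,\bT^0)$ for some $k$;
\item[(A2)] the first three derivatives of each $f_k$ with respect to $\bT$ are
bounded, uniformly in $\x$ and in $\bT\in U$, where $U$ is an open set
containing $\cT$.
\end{itemize}
For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

\section{Subsampling based Estimation}

We recall the procedure of \cite{han}. Let $a_k=a(\x,k)\in(0,1]$ be measurable
acceptance probabilities.
\begin{enumerate}
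\item[(1)] Independently for each $i$, draw $z_i\in\{0,1\}$ with success
probability $a(\x_i,y_i)$, and keep the observation if $z_i=1$.
\item[(2)] Let $\est$ be a (measurable) maximizer over $\cT$ of
\begin{equation}\label{eq:mle}
\sum_{i=1}^n z_i\log\pi_{y_i}(\x_i,\bT),
\qquad\text{where}\quad
\pi_k(\x,\bT)=\frac{a_ke^{f_k(\x,\bT)}}{\sum_{j=1}^K a_je^{f_j(\x,\bT)}}.
\end{equation}
\end{enumerate}
This is a logistic fit with offsets $\log(a_k/a_K)$, which are finite because
the $a_k$ are positive. Given $\x$, an observation is kept with probability
\[
\bar a=\sum_{k=1}^K a_kp_k .
\]
By Bayes' rule, the label of a kept observation has distribution
\[
\pi_k^0:=\mathbb{P}(y=k\mid\x,z=1)=\frac{a_kp_k}{\bar a}=\pi_k(\x,\bT^0).
\]
Thus Eq.~\eqref{eq:mle} is the conditional log-likelihood of the kept labels.
The expected size of the subsample is $n_{Sub}=n\,\E\,\bar a$.

\section{Asymptotic Analysis}

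We first state the limit law of $\est$ and then the main theorem. The proofs
are in Appendix~\ref{app:proofs}.

\subsection{Consistency and Asymptotic Distribution}

Let $\bN$ be the block diagonal matrix whose blocks are the column vectors
$\nabla_{\bt_k}f(\x,\bt_k^0)$, $k<K$. With
$\bm w=(a_1p_1,\ldots,a_{K-1}p_{K-1})^\top$, define
\begin{equation}\label{eq:S}
\bS=\operatorname{diag}(\bm w)-\frac{\bm w\bm w^\top}{\bar a},
\qquad
\bH=\E\big[\bN\bS\bN^\top\big].
\end{equation}

\begin{thm}[Consistency and Asymptotic Normality]\label{thm:clt}
Assume (A1) and (A2). As $n\to\infty$:
\begin{enumerate}
\item[(1)] $\est\to\bT^0$ almost surely;
\item[(2)] if $\bT^0$ is interior to $\cT$ and $\bH$ is nonsingular, then
$\sqrt n\,(\est-\bT^0)\xrightarrow{d}\mathcal N(\bm0,\bH^{-1})$.
\end{enumerate}
\end{thm}

The two conditions in part (2) are implicit in \cite[Theorem~4.1]{han}, whose
statement inverts $\bH$ and whose proof sets the gradient at $\est$ to zero.

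\subsection{Sampling Strategy}

Write $\bS_{full}$ and $\bH_{full}$ for the matrices in Eq.~\eqref{eq:S} when
all $a_k=1$. The asymptotic variances to be compared are
$\cV_{Sub}=\bH^{-1}$ and $\cV_{full}=\bH_{full}^{-1}$. Uniform sampling at rate
$1/\gamma$ has $\bS=\bS_{full}/\gamma$, so its asymptotic variance is
$\cV_{US:1/\gamma}=\gamma\cV_{full}$.

\begin{thm}[Sampling Strategy]\label{thm:lus}
Assume (A1) and (A2), and suppose that $\cV_{full}$ exists. Let $\gamma\ge1$
and $q=q(\x)=\max(\frac12,p_1,\ldots,p_K)$. Set $a_k=u$ if $p_k=q$, and $a_k=v$
otherwise, where
\begin{equation}\label{eq:rule}
(u,v)=
\begin{cases}
\Big(\dfrac{2(1-q)}{\gamma},\ \dfrac{2q}{\gamma}\Big) & \text{if }\gamma\ge2q,\\[10pt]
\Big(\dfrac{1-q}{\gamma-q},\ 1\Big) & \text{if }\gamma<2q.
\end{cases}
\end{equation}
Then all $a_k$ lie in $(0,1]$, the matrix $\bH$ is nonsingular, and
\[
\cV_{Sub}\preceq\gamma\cV_{full}=\cV_{US:1/\gamma},
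\qquad
n_{Sub}\le\frac n\gamma .
\]
\end{thm}

The proof is organized around the number
\begin{equation}\label{eq:t}
t=\max\Big(\frac12,\ \frac q\gamma\Big).
\end{equation}
When one class has probability $q>\frac12$, its probability after sampling is
$t$. The value $t=\frac12$ corresponds to the fair coin toss by which Fithian
and Hastie \cite[Section~3.1]{fh} motivate their method. The value $t=q/\gamma$
occurs when the other classes are already kept in full.

At each $\x$, the proof shows that LUS satisfies $\gamma\bS\succeq\bS_{full}$
and $\bar a=q(1-q)/(\gamma t(1-t))$. No rule obtains this matrix inequality at
a lower cost.

\begin{prop}\label{prop:min}
Fix $\x$ and $\gamma\ge1$. If $a_1,\ldots,a_K\in(0,1]$ satisfy
$\gamma\bS\succeq\bS_{full}$, then
\[
\bar a\ge\frac{q(1-q)}{\gamma\,t(1-t)} .
\]
\end{prop}

Proposition~\ref{prop:min} is not used in the proofs of the theorems. It is a
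statement about a single $\x$, and does not cover rules that trade information
between different feature vectors.

\section{Conclusion}

We gave a short proof that local uncertainty sampling is never worse than
uniform sampling. Subsampling multiplies the information carried by a pair of
classes by $a_ia_j/\bar a$, and the identity $\bar a=\gamma uv$ controls both
this factor and the sample size. Like the main theorem of \cite{han}, our
analysis takes the model to be correct and computes the acceptance
probabilities from the true $p_k$. Pilot estimates and misspecified models are
the subject of separate results in \cite{han}, which we have not revisited.

\begin{thebibliography}{10}

\bibitem{anderson}
J.~A. Anderson.
\newblock Separate sample logistic discrimination.
\newblock {\em Biometrika}, 59(1):19--35, 1972.

\bibitem{fh}
W.~Fithian and T.~Hastie.
\newblock Local case-control sampling: efficient subsampling in imbalanced data
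sets.
\newblock {\em Annals of Statistics}, 42(5):1693--1724, 2014.

\bibitem{han}
L.~Han, K.~M. Tan, T.~Yang, and T.~Zhang.
\newblock Local uncertainty sampling for large-scale multiclass logistic
regression.
\newblock {\em Annals of Statistics}, 48(3):1770--1788, 2020. arXiv:1604.08098.

\bibitem{wzm}
H.~Wang, R.~Zhu, and P.~Ma.
\newblock Optimal subsampling for large sample logistic regression.
\newblock {\em Journal of the American Statistical Association},
113(522):829--844, 2018.

\bibitem{shen}
X.~Shen, K.~Chen, and W.~Yu.
\newblock Surprise sampling: improving and extending the local case-control
sampling.
\newblock arXiv:2007.02633, 2020.

\bibitem{wk}
H.~Wang and J.~K. Kim.
\newblock Maximum sampled conditional likelihood for informative subsampling.
\newblock {\em Journal of Machine Learning Research}, 23, 2022.
arXiv:2011.05988.

\bibitem{hajek}
B.~Hajek, S.~Oh, and J.~Xu.
\newblock Minimax-optimal inference from partial rankings.
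\newblock In {\em Advances in Neural Information Processing Systems}, 2014.
arXiv:1406.5638.

\bibitem{wald}
A.~Wald.
\newblock Note on the consistency of the maximum likelihood estimate.
\newblock {\em Annals of Mathematical Statistics}, 20(4):595--601, 1949.

\bibitem{cramer}
H.~Cram\'er.
\newblock {\em Mathematical Methods of Statistics}.
\newblock Princeton University Press, 1946.

\bibitem{bartlett}
M.~S. Bartlett.
\newblock Approximate confidence intervals.
\newblock {\em Biometrika}, 40:12--19, 1953.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We begin with Lagrange's identity, in the form needed for
Theorem~\ref{thm:lus}.

\begin{lem}\label{lem:pairs}
For $\bb\in\R^{K-1}$, with $\beta_K:=0$,
\begin{equation}\label{eq:pairs}
\bb^\top\bS\bb
=\sum_{1\le i<j\le K}\frac{a_ia_j}{\bar a}\;p_ip_j(\beta_i-\beta_j)^2 .
\end{equation}
In particular, if $a_ia_j/\bar a\ge1/\gamma$ for all $i\ne j$, then
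$\gamma\bS\succeq\bS_{full}$.
\end{lem}

\begin{proof}
Put $w_k=a_kp_k$ for $k\le K$, so that $\sum_k w_k=\bar a$. Expanding the square
gives
\[
\frac12\sum_{i,j=1}^K w_iw_j(\beta_i-\beta_j)^2
=\bar a\sum_{k=1}^K w_k\beta_k^2-\Big(\sum_{k=1}^K w_k\beta_k\Big)^2
=\bar a\;\bb^\top\bS\bb .
\]
For $\bS_{full}$, every factor $a_ia_j/\bar a$ equals $1$. The last claim
follows by comparing the two sums term by term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
Let
\[
\ell(\bT)=z\log\frac{\pi_y(\x,\bT)}{\pi_y^0},
\]
and let $\ell_n$ be its average over the $n$ observations. Then $\est$
maximizes $\ell_n$ on $\cT$, and $\ell_n(\bT^0)=0$. Dots denote derivatives in
$\bT$. We use two properties of $\ell$.

First, its derivatives of orders one to three are bounded on $U$ by a constant
$M$. Indeed, $\partial\log\pi_k/\partial f_j=\mathbb{I}(j=k)-\pi_j$. Hence all
derivatives of $\log\pi_k$ in $(f_1,\ldots,f_K)$ are fixed polynomials in
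$\pi_1,\ldots,\pi_K\in[0,1]$, and the bound follows from (A2) and the chain
rule. Second, for every $\bT\in U$,
\begin{equation}\label{eq:one}
\E\big[e^{\ell(\bT)}\mid\x\big]
=(1-\bar a)+\bar a\sum_{k=1}^K\pi_k(\x,\bT)=1 .
\end{equation}

(1) Fix $\bT\ne\bT^0$ in $\cT$. Given $\x$, each event $\{y=k,\,z=1\}$ has
positive probability, and the $\pi_k$ determine the
$f_k=\log(\pi_k/\pi_K)-\log(a_k/a_K)$. So by (A1), $\ell(\bT)$ is not almost
surely zero. Since $s<e^s-1$ for $s\ne0$, Eq.~\eqref{eq:one} gives
$\E\,\ell(\bT)\in[-\infty,0)$.

Choose an open ball $B\subset U$ centered at $\bT$ whose radius $r$ satisfies
$\E\,\ell(\bT)+Mr<0$. By the strong law of large numbers, almost surely
\[
\sup_B\ell_n\le\ell_n(\bT)+Mr<0\qquad\text{for all large }n .
\]
For any $\epsilon>0$, finitely many such balls cover the compact set
$\{\bT\in\cT:\|\bT-\bT^0\|\ge\epsilon\}$. Since $\ell_n(\est)\ge0$, almost
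surely $\|\est-\bT^0\|<\epsilon$ for all large $n$.

(2) The conditional expectation in Eq.~\eqref{eq:one} is a finite sum.
Differentiating it once and twice at $\bT^0$, where $\ell=0$, gives
\[
\E[\dot\ell(\bT^0)\mid\x]=\bm0,
\qquad
-\E[\ddot\ell(\bT^0)\mid\x]=\E[\dot\ell(\bT^0)\dot\ell(\bT^0)^\top\mid\x].
\]
Here $\dot\ell(\bT^0)=z\,\bN(\bm e_y-\bm\pi)$, with
$\bm e_y=(\mathbb{I}(y=k))_{k<K}$ and $\bm\pi=(\pi^0_k)_{k<K}=\bm w/\bar a$.
Given $\x$ and $z=1$, the vector $\bm e_y$ has mean $\bm\pi$ and covariance
$\operatorname{diag}(\bm\pi)-\bm\pi\bm\pi^\top=\bS/\bar a$. As
$\mathbb{P}(z=1\mid\x)=\bar a$, it follows that $\dot\ell(\bT^0)$ has mean
$\bm0$ and covariance $\bH$, and that $\E\,\ddot\ell(\bT^0)=-\bH$.

By part (1), $\est$ eventually lies in an open ball centered at $\bT^0$ and
contained in $\cT$. Then $\dot\ell_n(\est)=\bm0$, and so
\[
\bH_n\,\sqrt n\,(\est-\bT^0)=\sqrt n\,\dot\ell_n(\bT^0),
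\qquad
\bH_n=-\int_0^1\ddot\ell_n\big(\bT^0+s(\est-\bT^0)\big)\,ds .
\]
We have $\|\bH_n+\ddot\ell_n(\bT^0)\|\le M\|\est-\bT^0\|\to0$, so
$\bH_n\to\bH$ almost surely by the strong law. The central limit theorem gives
$\sqrt n\,\dot\ell_n(\bT^0)\xrightarrow{d}\mathcal N(\bm0,\bH)$, and Slutsky's
theorem finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lus}}\label{app:lus}

\begin{proof}
Fix $\x$ and let $t=\max(\frac12,q/\gamma)$, so that $\frac12\le t\le q<1$. Both
lines of Eq.~\eqref{eq:rule} read
\[
u=\frac{1-q}{\gamma(1-t)},\qquad v=\frac{q}{\gamma t},
\]
and therefore $0<u\le1/\gamma\le v\le1$. Exactly one class has $p_k=q$, unless
$q=\frac12$, in which case $u=v$. Either way, $a_ia_j\ge uv$ for $i\ne j$, and
\begin{equation}\label{eq:key}
\bar a=qu+(1-q)v=\gamma t\,vu+\gamma(1-t)\,uv=\gamma uv .
\end{equation}

\emph{Variance.} By Eq.~\eqref{eq:key}, $a_ia_j/\bar a\ge1/\gamma$ for $i\ne j$,
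so $\gamma\bS\succeq\bS_{full}$ by Lemma~\ref{lem:pairs}. Multiplying by $\bN$
and $\bN^\top$ and averaging over $\x$ gives $\gamma\bH\succeq\bH_{full}\succ0$.
Inversion reverses the order of positive definite matrices, so
$\cV_{Sub}\preceq\gamma\cV_{full}$.

\emph{Sample size.} The function $s(1-s)$ decreases on $[\frac12,1]$, so by
Eq.~\eqref{eq:key},
\[
\bar a=\frac1\gamma\cdot\frac{q(1-q)}{t(1-t)}\le\frac1\gamma .
\]
Hence $n_{Sub}=n\,\E\,\bar a\le n/\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:min}}

\begin{proof}
Let $h(s)=s(1-s)$. For any class $k$, apply Eq.~\eqref{eq:pairs} with
$\beta_j=\mathbb{I}(j=k)-\mathbb{I}(K=k)$. The hypothesis
$\gamma\bS\succeq\bS_{full}$ gives
\begin{equation}\label{eq:test}
\gamma\,\bar a\,h(\pi_k^0)\ge h(p_k).
\end{equation}

If $q=\frac12$, choose $k$ with $\pi^0_k\le p_k$. Since $p_k\le\frac12$, we have
$h(\pi^0_k)\le h(p_k)$, and so $\gamma\bar a\ge1=h(q)/h(t)$.

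If $q>\frac12$, choose $k$ with $p_k=q$. Then
$\bar a(1-\pi^0_k)=\sum_{j\ne k}a_jp_j\le1-q$, so Eq.~\eqref{eq:test} forces
$\pi^0_k\ge q/\gamma$. The maximum of $h$ on $[q/\gamma,1]$ is $h(t)$. Using
Eq.~\eqref{eq:test} again gives $\gamma\bar a\ge h(q)/h(t)$.
\end{proof}

\end{document}
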